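# Learning Tree Structured Potential Games from Equilibria Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Records of collective decisions usually show the outcome and nothing else. We ask whether such records determine who interacts with whom. The players in a tree structured potential game receive independent, unobserved payoff shocks, and best-response dynamics takes them to one of possibly many equilibria. We prove that the outcomes identify the tree and the sign of every interaction, although the payoffs and the shock distributions are unknown and the Chow–Liu algorithm can fail. For bounded degree, we recover the tree exactly from $O(\log n)$ outcomes in $O(n^2\log n)$ time. The results cover all nondegenerate games with two actions, and monotone interactions among ordered actions. Counterexamples show that identification can fail on graphs with cycles and under arbitrary equilibrium selection.

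## 1 Introduction

Structure learning is well understood for Markov random fields. Trees are recovered by a maximum spanning tree computation [1], and bounded-degree graphs from logarithmically many samples [2; 3]. These methods rely on conditional independence. Equilibria of a game need not have it, since a player can pass influence between two neighbors through a move that is later reversed and leaves no trace in that player's final action.

Garg and Jaakkola [4] model votes as local maxima of a tree structured potential [5], reached by a random best-response process. They establish NP-hardness of a max-margin formulation and fit trees heuristically. In their court and senate data, the context that makes one vote differ from the next is not observed. This raises a basic question: *do the outcomes of this process determine the tree, and can it be found efficiently?*

Earlier guarantees concern other problems. Learning a fixed game from noisy play [6; 7] recovers its equilibrium set, which in general does not determine the graph. Identification in complete-information games typically relies on observed covariates [8; 9; 10], while the sign test of [11] concerns incomplete information. Results for Ising models out of equilibrium use trajectories [12; 13] or approximate detailed balance with respect to a fixed Gibbs measure [14]. The closest result in terms of what is observed is [15], which recovers a tree from the final states of cascades. Those cascades have a single source and are irreversible, and pairwise counts suffice.

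We answer both parts of the question affirmatively. To our knowledge, this is the first identification or recovery guarantee for the tree in the model of [4]. The learner sees no contexts, initial states or moves, and need not know which of several natural rules selects the equilibrium.

The method looks at outcomes in which neighbors are at odds. A player who acts against all neighbors reveals a dominant strategy. Consequently, the product of the probabilities of a profile and of its reversal is smallest when every edge is frustrated, and minimum cuts around that profile give the tree. These probabilities are exponentially small in $n$. Our main technical step replaces them by marginals of constant size.

## 2 Setting

There are $n\ge2$ players at the nodes of a tree $T$ of maximum degree at most $d$, where $d\ge2$. For $C\subseteq[n]$, let $N^t[C]$ be the set of nodes within distance $t$ of $C$. Put $N[C]=N^1[C]$ and $\partial C=N[C]\setminus C$. For an edge set $A$, let $V(A)$ be its set of endpoints.

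Player $i$ has a finite action set $\mathcal Y_i\subset[-1,1]$ containing $\pm1$. In context $x\in\mathbb R^n$, the potential is

$$f(y;x)=\sum_{ij\in T}\theta_{ij}(y_i,y_j)+\sum_i\theta_i(y_i)+\sum_i x_iy_i .$$

Each edge has a sign $\epsilon_{ij}\in\{\pm1\}$ such that $\epsilon_{ij}\theta_{ij}$ has increasing differences. With two actions this is automatic, and we obtain the whole family of potentials in Theorem 1 of [4]. An equilibrium is a profile at which no single player can increase $f$.

The $x_i$ are independent, with unknown atomless distributions that may differ between players. Ties have probability zero and are ignored. A neighbor $j$ *supports* the action $\sigma\in\{\pm1\}$ of $i$ by playing $\epsilon_{ij}\sigma$, and *opposes* it by playing $-\epsilon_{ij}\sigma$. We define two events, both determined by $x_i$.

- $D_i(\sigma)$: the best response of $i$ is $\sigma$ when all neighbors oppose it.
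- $W_{ij}(\sigma)$: $D_i(\sigma)$ fails, but $\sigma$ is the best response when $j$ supports it and the other neighbors oppose it.

We assume throughout that the game is *nondegenerate*: for some $p,\eta>0$,

$$p_i(\sigma):=\Pr D_i(\sigma)\ge p,\qquad \Pr W_{ij}(\sigma)\ge\eta$$

for all $i$, all neighbors $j$ of $i$, and both $\sigma$. This holds, for example, if the differences are strictly increasing and the contexts have positive densities on $\mathbb R$. We write $D_K(y)=\bigcap_{i\in K}D_i(y_i)$.

Best responses are monotone in the neighbors' actions [16], which gives the first fact below. The second follows from the definitions.

- **(F1)** On $D_i(\sigma)$, the action $\sigma$ is dominant. On $D_i(\sigma)\cup W_{ij}(\sigma)$, it is the best response whenever $j$ supports it.
- **(F2)** If $i$ plays $\sigma$ in equilibrium while all neighbors oppose it, then $D_i(\sigma)$ holds.

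A *selection rule* draws an equilibrium $Y$ given $x$. The data are $M$ independent copies of $Y$, without $x$. Our main example is the *best-response process* of [4], in which uniformly chosen players best respond until an equilibrium is reached. We take the initial actions to be independent of each other and of $x$. This includes a uniformly random start and any fixed start.

We call a selection rule *regular* if it has the following properties.

- **(R1)** For $z\in\{\pm1\}^{\partial C}$, on the event $D_{\partial C}(z)$, the law of $Y_C$ given $x$ is a function of $x_C$ and $z$ only.
- **(R2)** If $N[C]\cap N[C']=\emptyset$, then on $D_{\partial C}(z)\cap D_{\partial C'}(z')$ the vectors $Y_C$ and $Y_{C'}$ are independent given $x$.
- **(R3)** Let $C=\{a,b\}$ be an edge, and let $y_a,y_b\in\{\pm1\}$ support each other. The probability of $Y_C=y_C$ in (R1) does not decrease when a member of $\partial C$ switches from opposing its neighbor in $C$ to supporting it.

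Conditions (R1) and (R2) say that players with dominant strategies block influence. Leung [17] uses this idea to establish weak dependence on a known network.

Since $T$ is a tree, replacing $(y_i,x_i)$ by $(-y_i,-x_i)$ for suitable players makes every sign positive. A rule is *attractive* if, in these coordinates,

- **(R4)** for all nondecreasing $\varphi,\psi$, the function $\mathbb E[\varphi(Y)\mid x]$ is nondecreasing in $x$, and $\operatorname{Cov}(\varphi(Y),\psi(Y)\mid x)\ge0$.

**Proposition 1.** *The best-response process, its variant with a fixed cyclic order of turns, and global maximization of $f$ are regular and attractive. With two actions, a uniformly random choice of equilibrium is regular.*

All proofs appear in the Supplementary.

## 3 Learning the Tree from Equilibria

A *pattern* is a vector $y\in\{\pm1\}^n$. It *satisfies* the edge $ij$ if $\epsilon_{ij}y_iy_j=1$. Let $A(y)$ be the set of satisfied edges. Let $y^S$ be $y$ with the coordinates in $S$ negated, and let $\operatorname{cut}(S)$ be the set of edges of $T$ with exactly one end in $S$. Then $A(y^S)=A(y)\,\triangle\operatorname{cut}(S)$.

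Every set of edges of a tree is the cut of exactly one bipartition. The bipartition whose cut is $\{e\}$ is the *split* of $e$. Exactly two patterns, which we call $\pm s$, satisfy no edge.

For $U\subseteq[n]$, define

$$P_U(y)=\Pr(Y_U=y_U),\qquad c_U(y)=P_U(y)\,P_U(-y).$$

We omit the subscript when $U=[n]$. Since $A(y)$ determines $\pm y$, we may define $F(A(y))=\log\big(c(y)/c(s)\big)$. Put $\gamma=\log(1+\eta p^2)$.

**Lemma 1.** *Under a regular rule, (a) $F(A)\ge\gamma|A|$, and (b) $F(A)\ge F(\{e\})+2\gamma$ whenever $e\in A$ and $|A|\ge2$.*

**Theorem 1.** *Under a regular rule, the law of $Y$ determines $T$ and all the signs, whatever the degrees. Specifically:*

1. *The minimizers of $c$ are exactly $\pm s$.*
2. *For each pair $i\ne j$, take any bipartition $\{S,S^c\}$ that minimizes $c(s^S)$ among those separating $i$ from $j$. The distinct bipartitions obtained are exactly the splits of $T$.*
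3. *Two players are adjacent if and only if exactly one of these bipartitions separates them. In that case $\epsilon_{ij}=-s_is_j$.*

Thus two games on different trees never have the same law of outcomes, even if their payoffs, context distributions and regular rules all differ.

The observation that some outcomes have probabilities free of the selection rule goes back to work on entry games [8; 9]. Reading a tree from pairwise minimum cuts is in the spirit of [18]. The new ingredient is the product $c$, which cancels the unknown context distributions.

### 3.1 Local tests

We use the following constants, none of which depends on $n$:

$$\kappa=\eta p^{d+1},\qquad L=\lceil p^{-1}\log(8/\kappa)\rceil,\qquad m=d^{4L+1},$$

$$r=\lceil 1+2(m+1)\gamma^{-1}\log(1/p)\rceil,\qquad k=(d+1)(2dr+1)m .$$

A ball of radius $4L$ in $T$ has at most $m$ nodes. As in [2], we first use correlations to obtain a coarse picture of the graph. Let $\xi_i=\mathbf 1\{Y_i=1\}$.

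**Lemma 2.** *Under a regular and attractive rule, $|\operatorname{Cov}(\xi_i,\xi_j)|\ge\kappa$ for $ij\in T$. For nodes at distance $\ell\ge1$, we have $|\operatorname{Cov}(\xi_i,\xi_j)|\le2e^{-p\ell}$.*

Call a graph $H$ on $[n]$ an *envelope* if it contains $T$ and joins only nodes at distance at most $L$ in $T$. A *probe* is a pair $(S,U)$ with $\emptyset\ne S\ne[n]$ such that

- $U$ is connected in $H$ and $|U|\le k$;
- $U$ contains every node within $H$-distance 3 of an endpoint of an $H$-edge crossing from $S$ to $S^c$.

The *score* of a probe at a pattern $y$ is

$$G(y;S,U)=\log\frac{c_U(y^S)}{c_U(y)} .$$

**Lemma 3.** *Let the rule be regular and let $H$ be an envelope.*

*(a) Every probe has $G(\pm s;S,U)=F(\operatorname{cut}(S))\ge\gamma$.*

*(b) For every pattern $y\ne\pm s$, some probe has $G(y;S,U)\le-\gamma$.*

Part (b) says that the local tests admit no spurious solutions. Its proof is a Peierls-type argument. Frustrating the satisfied edges in a region gains a fixed amount per edge, but may lose at the boundary of the region. Balls in a tree can have boundaries comparable to their volumes, so they are unsuitable. We instead cut from a cluster of satisfied edges a large piece that is attached to the rest of the cluster by a single edge.

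### 3.2 The algorithm

Hats denote empirical estimates. The algorithm needs only the bounds $d,p,\eta$.

---

**Algorithm 1** Learning the tree from equilibria

**Phase 1: Find an envelope**

1. Join $i$ and $j$ in $H$ if $|\widehat{\operatorname{Cov}}(\xi_i,\xi_j)|\ge\kappa/2$. List all probes.

**Phase 2: Find the frustrated pattern**

2. Find a pattern $\hat s$ with $\hat G(\hat s;S,U)>0$ for every probe, by dynamic programming over a tree decomposition of these constraints.

**Phase 3: Find the edges**

3. For each $ij\in H$, minimize $\hat G(\hat s;S,U)$ over the probes in which $S$ separates $i$ from $j$. Collect the distinct bipartitions $\{S,S^c\}$ found.
4. Output each pair $ij\in H$ separated by exactly one collected bipartition, with sign $-\hat s_i\hat s_j$.

---

**Theorem 2.** *Let the selection rule be regular and attractive, and suppose that*

$$M\ \ge\ 72\,\gamma^{-2}p^{-2k}\,\log\frac{4n^2(2m^2)^k}{\delta}.$$

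*With probability at least $1-\delta$, Algorithm 1 returns $T$ and all its signs in time $O_{d,p,\eta}(Mn^2)$. In particular, for fixed $d,p,\eta$, exact recovery takes $O(\log(n/\delta))$ samples and $O(n^2\log(n/\delta))$ time.*

The constants are very large. For fixed $p$ and $\eta$, the factor in the sample bound is doubly exponential in $d\log d$, and the factor in the running time is larger still. The first near-quadratic algorithm for general bounded-degree Ising models also had doubly exponential dependence on the degree [3]. There is no conflict with the hardness result of [4], which concerns worst-case training sets.

## 4 Limits of Recovery

**Theorem 3.** *The following hold for nondegenerate games with two actions. In (b)–(d), the rule is the best-response process from a uniformly random start.*

*(a) Without (R3), the tree is not identified. Two games on different three-node trees, with rules satisfying (R1) and (R2), have the same law of outcomes.*

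*(b) If cycles are allowed, the graph is not identified. A game on a triangle and a game on a path have the same law of outcomes.*

*(c) There is a game on a five-node path for which $T$ is not a maximum spanning tree of either the pairwise mutual informations or the absolute covariances.*

*(d) For $p=\eta=1/4$, recovery with probability $2/3$ requires $M\ge\log_2n-O(1)$ on paths. It requires $M\ge(4/3)^{d-2}/18$ on trees of maximum degree $d\ge3$ with $3(d-1)$ nodes.*

Part (d) shows that the dependence of the sample bound on $n$ is optimal, and that exponential dependence on $d$ cannot be avoided.

## Discussion

Locally optimal outcomes contain enough information to recover the tree of interactions, even when the contexts and the dynamics are hidden. We recover edges and signs, and make no claim about payoff magnitudes. Some restriction such as independence is necessary, since arbitrarily correlated contexts can produce any law on patterns without any interaction.

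Two questions remain open. The first is whether the sample bound can be made singly exponential in $d$ with a practical algorithm. The second is whether identification extends to arbitrary potentials with three or more unordered actions, where an outcome need not reveal a dominant strategy.

## Supplementary Material

We use Hoeffding's inequality and four published results.

- If a supermodular function on a product of chains has increasing differences with a parameter, its maximizer, when unique, is nondecreasing in that parameter [16].
- Independent real random variables are *associated*: any two bounded nondecreasing functions of them have nonnegative covariance [19].
- A monotone continuous-time Markov chain on a finite poset, whose jumps are between comparable states, preserves association [20].
- For fixed $w$, a tree decomposition of width at most $w$ can be found in linear time whenever one exists [21].

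### A. Selection rules

**Proof of Proposition 1.** Take coordinates in which all signs are positive. Run the best-response process with independent rate-one Poisson clocks, which does not change its outcome. For a cyclic order, use deterministic clocks. Every change of action increases $f$, so both processes reach an equilibrium almost surely.

A player with a dominant action keeps its initial action until its clock first rings, and plays the dominant action afterwards. On $D_{\partial C}(z)$, the trajectory of $C$ is therefore a function of $x_C$, of $z$, and of the clocks and initial actions in $N[C]$. This gives (R1) and (R2).

With the clocks fixed, induction over the updates shows that trajectories are nondecreasing in $z$, in $x$, and in the initial profile. This gives (R3) and the first half of (R4). For a cyclic order, the second half follows from association of the initial profile. For Poisson clocks, the state given $x$ is associated at every time by [20], and hence so is its limit.

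The global maximizer is a deterministic function of $x$, so (R2) and the second half of (R4) are trivial. On $D_{\partial C}(z)$, its restriction to $C$ maximizes the terms involving $C$ with the boundary fixed at $z$. This gives (R1). Monotonicity of maximizers gives (R3) and the rest of (R4).

Finally, consider uniform selection with two actions. When all players in $\partial C$ have dominant actions, the equilibrium set is the product of the equilibrium set on $C$ and that on the remaining players. This gives (R1) and (R2).

For (R3), take $y_C=(1,1)$, the other case being symmetric. If this is an equilibrium of the game on $C$, the only other possible equilibrium is $(-1,-1)$. Raising $z$ preserves the first and cannot create the second. ∎

### B. Identification

**Lemma 4.** *Let $A_0\subseteq A(y)$ consist of edges inside a set $K$. There is an event determined by $x_K$ that forces $Y_K=y_K$ and has probability at least $e^{\gamma|A_0|/2}\prod_{i\in K}p_i(y_i)$.*

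*Proof.* Properly two-color $T$, and let $I$ be the larger color class within $V(A_0)$. Then $|I|\ge|V(A_0)|/2\ge|A_0|/2$. For each $i\in I$, choose $j(i)$ with $ij(i)\in A_0$, so that $j(i)\in K\setminus I$.

Require $D_{K\setminus I}(y)$, and require $D_i(y_i)\cup W_{ij(i)}(y_i)$ for each $i\in I$. By (F1), this forces $Y_K=y_K$. The requirements are independent, and the one for $i\in I$ has probability at least $p_i(y_i)+\eta\ge e^\gamma p_i(y_i)$. ∎

We repeatedly use the fact that $p_i(y_i)p_i(-y_i)$ does not depend on $y$. We also write

$$\pi_C(y)=\Pr\big(Y_C=y_C\mid D_{\partial C}(y)\big).$$

**Proof of Lemma 1.** (a) By (F1) and (F2), $Y=s$ holds exactly on $D_{[n]}(s)$, and likewise for $-s$. Hence $c(s)=\prod_ip_i(1)p_i(-1)$. Apply Lemma 4 to $y$ and to $-y$, with $K=[n]$ and $A_0=A(y)$, and multiply.

(b) Let $A(y)=A$. Let $y'$ be the pattern with $A(y')=\{e\}$ that agrees with $y$ on $e$. By (F2), the outcome $y'$ implies $D_{[n]\setminus e}(y')$. Thus (R1) gives

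$$P(y')=\pi_e(y')\prod_{i\notin e}p_i(y'_i).$$

Similarly, the event $\{Y=y\}\cap D_{[n]\setminus e}(y)$ has probability $\pi_e(y)\prod_{i\notin e}p_i(y_i)$. In $y'$, every member of $\partial e$ opposes its neighbor in $e$. Hence $\pi_e(y)\ge\pi_e(y')$ by (R3).

Now choose $uv\in A\setminus\{e\}$ with $u\notin e$. The event $W_{uv}(y_u)\cap D_{[n]\setminus\{u\}}(y)$ also forces $Y=y$. It is disjoint from the previous event, and its probability is at least $\eta p^2\prod_{i\notin e}p_i(y_i)$. Since $\pi_e(y')\le1$,

$$P(y)\ge(1+\eta p^2)\,\pi_e(y')\prod_{i\notin e}p_i(y_i).$$

Multiplying by the same bound for $-y$ gives $c(y)\ge e^{2\gamma}c(y')$. ∎

**Proof of Theorem 1.** Statement 1 follows from Lemma 1(a).

If $S$ separates $i$ from $j$, then $A(s^S)=\operatorname{cut}(S)$ contains an edge $e$ of the path between them. The split of $e$ also separates them, and by Lemma 1(b) it has a strictly smaller value unless $\operatorname{cut}(S)=\{e\}$. So every minimizer is a split. If $ij\in T$, the only split separating $i$ from $j$ is its own, so every split occurs. This proves statement 2.

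The number of splits separating two nodes is their distance in $T$. Since $s$ satisfies no edge, statement 3 follows. ∎

### C. Efficient recovery

**Proof of Lemma 2.** For the lower bound, take coordinates in which all signs are positive. In these coordinates $\xi_i=\mathbf 1\{Y_i=\sigma_i\}$ for some $\sigma_i\in\{\pm1\}$, and $\sigma_i\xi_i$ is nondecreasing in $Y$.

Fix an edge $ab$, and put $g_i(t)=\mathbb E[\sigma_i\xi_i\mid x_a=t]$. These functions are nondecreasing. Apply the law of total covariance twice, first with (R4) and then with association of the contexts other than $x_a$. We obtain

$$\operatorname{Cov}(\sigma_a\xi_a,\sigma_b\xi_b)\ \ge\ \tfrac12\,\mathbb E\big[(g_a(t)-g_a(t'))(g_b(t)-g_b(t'))\big],$$

where $t,t'$ are independent copies of $x_a$. The integrand is nonnegative.

Suppose that $t$ makes $1$ dominant for $a$ and $t'$ makes $-1$ dominant. Then $g_a(t)-g_a(t')=1$. Consider the event that $W_{ba}(\sigma_b)$ holds and that $D_u(-\sigma_b)$ holds for every neighbor $u\ne a$ of $b$. On this event, $b$ plays $\sigma_b$ for the value of $x_a$ at which $a$ supports it, and not for the other value. Monotonicity on the complement then gives $g_b(t)-g_b(t')\ge\eta p^{d-1}$. Such pairs $t,t'$, in either order, have probability at least $2p^2$. The lower bound $\kappa$ follows.

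For the upper bound, let $i=v_0,\dots,v_\ell=j$ be the path, and put $h=\lceil\ell/2\rceil$. Let $Z_i$ be the indicator that $D_v(1)\cup D_v(-1)$ holds for some $v$ among the first $h$ nodes. Define $Z_j$ from the last $h$ nodes. Each indicator vanishes with probability at most $(1-2p)^h\le e^{-p\ell}$.

When $Z_i=1$, let $v$ be the first such node. If $v=i$, then $x_i$ determines $\xi_i$. Otherwise apply (R1) to the component of $T-v$ containing $i$. In either case, $\mathbb E[Z_i\xi_i\mid x]$ depends only on the contexts on the side of the edge $v_{h-1}v_h$ containing $i$. The same holds for $j$ and the other side.

By (R2), $Z_i\xi_i$ and $Z_j\xi_j$ are independent given $x$, so they are uncorrelated. Removing the indicators increases both the mean of the product and the product of the means by amounts in $[0,2e^{-p\ell}]$. ∎

**A factorization.** Let $N[K]\subseteq U$. For each component $B$ of $T-K$, define

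$$E_B(y)=D_{B\cap\partial K}(y)\cap\{Y_{U\cap B}=y_{U\cap B}\},\qquad \beta_B(y)=\Pr E_B(y)>0 .$$

The set $C_B=B\setminus\partial K$ satisfies $\partial C_B\subseteq B\cap\partial K$, so $N[C_B]\subseteq B$. By (R1), $\Pr(E_B(y)\mid x)$ depends only on $x_B$. By (R2), applied to one set $C_B$ and a union of others, the events $E_B(y)$ are mutually independent given $x$.

Hence, for any family $\mathcal B$ of components and any event $E$ determined by the contexts outside their union,

$$\Pr\Big(E\cap\bigcap_{B\in\mathcal B}E_B(y)\Big)=\Pr(E)\prod_{B\in\mathcal B}\beta_B(y).\tag{1}$$

If all edges of $\operatorname{cut}(S)$ lie inside $K$, then on each $B$ the pattern $y^S$ equals either $y$ or $-y$. In that case

$$\beta_B(y^S)\,\beta_B(-y^S)=\beta_B(y)\,\beta_B(-y).\tag{2}$$

**Proof of Lemma 3(a).** Put $C=V(\operatorname{cut}(S))$ and $K=N[C]$. Since $T\subseteq H$, the probe has $U\supseteq N^3[C]$.

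Let $y$ be one of $\pm s,\pm s^S$. In $y$, every node of $N^2[C]\setminus C$ is opposed by all its neighbors, and these neighbors lie in $U$. By (F1) and (F2),

$$\{Y_U=y_U\}=D_{\partial C}(y)\cap\{Y_C=y_C\}\cap\bigcap_BE_B(y).$$

The set $N[C]=K$ is disjoint from every $B$. The argument for (1), with $C$ as one more block, gives

$$P_U(y)=\pi_C(y)\prod_{i\in\partial C}p_i(y_i)\prod_B\beta_B(y).$$

By (2),

$$\frac{c_U(s^S)}{c_U(s)}=\frac{\pi_C(s^S)\,\pi_C(-s^S)}{\pi_C(s)\,\pi_C(-s)} .$$

This calculation holds for every $U\supseteq N^3[C]$, including $U=[n]$, and the right side does not depend on $U$. The score is therefore $F(\operatorname{cut}(S))$, which is at least $\gamma$ by Lemma 1(a). ∎

**Proof of Lemma 3(b).** Let $A=A(y)\ne\emptyset$.

*Choosing a region.* Let $Q$ be a component of the forest induced on $N[V(A)]$, rooted anywhere. It contains an edge of $A$, and no node of $\partial Q$ belongs to $V(A)$.

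If $Q$ contains fewer than $r$ edges of $A$, let $v$ be its root. Otherwise let $v$ be a deepest node whose subtree in $Q$ contains at least $r$ edges of $A$. Let $K$ be the subtree of $Q$ rooted at $v$, and let $A_0$ be the set of edges of $A$ inside $K$.

The subtree of each child of $v$ contains at most $r-1$ edges of $A$. Hence $1\le|A_0|\le dr$, and $|A_0|\ge r$ if $v$ is not the root.

For a node of $K\setminus\{v\}$, all its neighbors in $Q$ lie in $K$. It follows that $K\cap V(A)\subseteq V(A_0)\cup\{v\}$ and $K\subseteq N[V(A_0)\cup\{v\}]$. Thus $|K|\le(d+1)(2dr+1)$.

*Choosing a probe.* Take $S$ with $\operatorname{cut}(S)=A_0$, so that $A(y^S)=A\setminus A_0$. Let $U$ consist of the nodes within $H$-distance 3 of $N^L[K]$. This set is connected in $H$ and satisfies $N^2[K]\subseteq U\subseteq N^{4L}[K]$. In particular, $|U|\le m|K|\le k$.

If an $H$-edge crosses $S$, the path in $T$ between its ends has length at most $L$ and uses an edge of $A_0$. Both ends therefore lie in $N^L[K]$. So $(S,U)$ is a probe.

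*Comparing probabilities.* Suppose first that $v$ is not the root. Let $B_0$ be the component of $T-K$ containing the parent of $v$, and let $\mathcal B$ be the family of all other components. The nodes of $U\cap B_0$ lie within distance $4L$ of $v$, so there are at most $m$ of them. Apply (1) to the intersection of $D_{U\cap B_0}(y)$ with the event of Lemma 4. This gives

$$P_U(y)\ \ge\ p^{m}\,e^{\gamma|A_0|/2}\prod_{i\in K}p_i(y_i)\prod_{B\in\mathcal B}\beta_B(y).\tag{3}$$

For $B\in\mathcal B$, the single node of $B\cap\partial K$ lies in $\partial Q$, so it meets no edge of $A$. Every edge of $A$ that meets $K\setminus\{v\}$ belongs to $A_0$. In $y^S$, therefore, these boundary nodes and all nodes of $K\setminus\{v\}$ are opposed by all their neighbors. Those neighbors lie in $U$.

By (F2), the event $Y_U=y^S_U$ implies $D_{K\setminus\{v\}}(y^S)$ and $E_B(y^S)$ for every $B\in\mathcal B$. Hence (1) gives

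$$P_U(y^S)\ \le\ p^{-1}\prod_{i\in K}p_i(y^S_i)\prod_{B\in\mathcal B}\beta_B(y^S).\tag{4}$$

Both (3) and (4) also hold for $-y$. Combining the four inequalities with (2),

$$G(y;S,U)\le-\gamma|A_0|+2(m+1)\log(1/p)\le-\gamma,$$

since $|A_0|\ge r$.

If $v$ is the root, then $K=Q$. Let $\mathcal B$ contain all components of $T-K$. Now (3) holds without the factor $p^m$. In $y^S$ the node $v$ is also opposed by all its neighbors, so (4) holds without the factor $p^{-1}$. Thus $G(y;S,U)\le-\gamma|A_0|\le-\gamma$. ∎

**Proof of Theorem 2.**

*Estimation.* Let $T^L$ be the graph joining nodes at distance at most $L$ in $T$. A connected set of at most $k$ nodes in $T^L$ is the vertex set of a walk with $2k$ steps, where pauses are allowed. There are at most $nm^{2k}$ such sets.

Consider the probabilities $P_U(y)$ for all these sets, together with $\Pr(Y_i=1)$ and $\Pr(Y_i=Y_j=1)$. This family does not depend on the data and has at most $2n^2(2m^2)^k$ members. By Hoeffding's inequality, with probability at least $1-\delta$ all of them are estimated within $\alpha=\gamma p^k/12$. Assume that this event occurs.

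Each covariance then has error at most $3\alpha\le\kappa/4$. By Lemma 2 and the choice of $L$, the graph $H$ is an envelope. By (F1), $P_U(y)\ge p^k$ whenever $|U|\le k$. Each logarithm $\log P_U(y)$ used by a probe therefore has error at most $\gamma/6$, and each score has error at most $2\gamma/3$.

*Correctness.* By Lemma 3, the solutions in Phase 2 are exactly $\pm s$.

The split of any edge $e$ belongs to a probe: take $U$ to be the nodes within $H$-distance 3 of $N^L[e]$, of which there are at most $2m\le k$. Now suppose that $S$ separates $i$ from $j$ and $|\operatorname{cut}(S)|\ge2$. By Lemmas 1(b) and 3(a), some split separating them has a true score smaller by at least $2\gamma$. Its estimated score is then smaller too.

So every minimizer in Phase 3 is a split. As $T\subseteq H$, every split is found, and the output is correct as in Theorem 1.

*Running time.* Constants here depend on $d,p,\eta$. The estimates take $O(Mn^2)$ time.

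In a probe, $S$ is determined by $S\cap U$. Indeed, $H$ is connected, and no edge of $H$ with an end outside $U$ crosses $S$. There are thus $O(n)$ candidate probes, and each can be extended and checked by a graph search in $O(n)$ time.

Each constraint in Phase 2 involves only the variables in a set $U$ of diameter at most $kL$ in $T$. Join two variables if they share a constraint. The balls $N^{kL}[i]$, arranged along $T$, form a tree decomposition of this graph of width less than $d^{kL+1}$. By [21], we can find a decomposition of at most this width in linear time without knowing $T$.

The variables of a constraint form a clique, so they lie in one bag. Dynamic programming over assignments to the bags finds a solution in $O(n)$ time. Phase 3 handles $O(n)$ pairs and $O(n)$ bipartitions, and takes $O(n^2)$ time. ∎

### D. Limits of recovery

**Proof of Theorem 3.** We take $\theta_i=0$ and $\theta_{ij}(y_i,y_j)=J_{ij}y_iy_j$ with $J_{ij}>0$. The *type* of a player is its best-response function. Types correspond to intervals of values of $x_i$, so any distribution over them is realized by an atomless context. If all types have positive probability, the game is nondegenerate and the contexts can be given positive densities.

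A leaf has three types: constant $+$, constant $-$, and copying its neighbor. Type AND plays $+$ exactly when all neighbors do, and type OR plays $+$ exactly when some neighbor does. Under the best-response process, the law of $Y$ is a polynomial in the type probabilities.

**(a)** Take the path $1$–$2$–$3$ with $J_{12}=2$ and $J_{23}=1$. Player 2 has five types: the two constants, AND, OR, and copying player 1. For small $t\ge0$, assign probabilities as follows.

- Player 1 has each type with probability $1/3$.
- Player 2 has AND and OR with probability $t$ each, and its other three types are equally likely.
- Player 3 copies with probability $t$, and its two constants are equally likely.

When players 1 and 2 copy each other and player 3 is the constant $\sigma$, select $(+,+,\sigma)$ with probability $\lambda_\sigma$ and $(-,-,\sigma)$ otherwise. In all other cases, select uniformly.

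Condition (R1) holds. If $N[C]=[3]$, this is because the rule depends only on types. Otherwise a nonempty $C$ is a leaf, whose response to $z$ is unique. Condition (R2) is vacuous, since $2\in N[C]$ for every nonempty $C$.

The difference $P(+,+,\sigma)-P(-,-,\sigma)$ is a continuous function of $(t,\lambda_\sigma)$ and equals $(2\lambda_\sigma-1)/18$ at $t=0$. For small $t>0$, we can therefore choose $\lambda_+$ and $\lambda_-$ to make both differences zero. The law of $Y$ is then invariant under $(y_1,y_2,y_3)\mapsto(-y_2,-y_1,y_3)$. Relabeling the game by this map gives a game on the path $2$–$1$–$3$ with the same law.

**(b)** Use the same path and couplings. A positive law on $\{\pm1\}^3$ has seven coordinates: $\mathbb EY_1$, $\mathbb EY_3$, $\operatorname{Cov}(Y_1,Y_3)$, and the four values of $\Pr(Y_2=1\mid Y_1,Y_3)$. Consider the parameter point at which both leaves are constant with fair signs and the five types of player 2 are equally likely.

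While the leaves remain constant, the covariance is zero and the other six coordinates vary freely. Indeed, the four conditional probabilities are the cumulative type probabilities of player 2.

Now let player 3 copy with probability $t$. The covariance becomes $t\,\mathbb E[Y_1Y_2\mid 3\text{ copies}]$. This expectation is at least $1/5$: each type of player 2 contributes a nonnegative amount by monotonicity, and the copying type contributes $1/5$.

The differential of the map from type probabilities to laws thus has rank seven at this point. It also has rank seven at nearby points where all types have positive probability. So the laws of such path games contain an open set.

Take one of these games, with positive context densities, whose law lies in that open set. Add the edge $13$ with a small coupling $J_{13}>0$. The probability that any best-response function changes tends to zero with $J_{13}$. The law of the resulting nondegenerate triangle game therefore remains in the open set.

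**(c)** Take the path $1$–$2$–$3$–$4$–$5$ with unit couplings. Let both leaves copy, let players 2 and 4 have type AND, and let player 3 be constant $+$. Given the trajectory of player 3, the variables $Y_2$ and $Y_4$ are independent and identically distributed.

If player 3 starts at $+$, then $Y_2=1$ with probability $1/2$, by symmetry. If it starts at $-$ and first moves at time $\tau$, this probability tends to zero as $\tau\to\infty$. This is because players 1 and 2 reach $(-,-)$ before time $\tau$ with probability tending to one, and never leave it.

Hence $\operatorname{Cov}(Y_2,Y_4)>0$, although $Y_3$ is constant. Perturb the type probabilities slightly to make them all positive. The pair $24$ still has larger mutual information and larger absolute covariance than the edge $23$. Replacing $23$ by $24$ gives a heavier spanning tree.

**(d)** Use unit couplings. Let each leaf copy with probability $1/2$ and be each constant with probability $1/4$. Let every other player have the two constants, AND and OR with probability $1/4$ each. Then $p=\eta=1/4$.

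There are $n!/2$ labeled paths and $2^{nM}$ possible data sets. The success probabilities of any learner, summed over the paths, total at most $2^{nM}$. Hence $2^{nM}\ge n!/3$, which gives the first bound.

For the second bound, attach $d-2$ leaves to each of three hubs. Join the hubs in a path in two different ways, and give each player the same type in both games. With probability at least $1-6(3/4)^{d-2}$, every hub has a constant $+$ leaf and a constant $-$ leaf. Each hub's equilibrium action is then determined by its own type, so the two games have the same outcome.

The total variation distance between the two laws of $M$ samples is thus at most $6M(3/4)^{d-2}$. Success with probability $2/3$ in both games requires this distance to be at least $1/3$. ∎
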